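# Provably Accelerating Column Generation via Cost-Sharing Dual Optimal Inequalities with Application to Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give dual optimal inequalities (DOIs) for weighted set packing that come with a convergence rate. Lokhande et al. (2020) introduced flexible DOIs (F-DOIs) and proved that they leave the final value of column generation unchanged. Our cost-sharing DOIs (C-DOIs) keep this property and dominate their inequalities for entity resolution. They also force progress, whichever optimal dual solutions the solver returns.

For entity resolution, one additional pricing point per round brings the disagreement cost geometrically down to three times the optimum of the relaxation. The rate does not depend on the number of records. Other pricing points give a factor $1+\varepsilon$. For general set packing with costs of order $\rho$, the first factor is $\rho+1$. This threshold is sharp: below it, the same pricing rule can need exponentially many rounds under any DOIs based on removing observations. With F-DOIs the rule can need exponentially many rounds to reach any finite factor.

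## 1 Introduction

In this paper we study how much dual optimal inequalities can be proved to accelerate column generation (CG). Our main application is entity resolution, the task of deciding which records in a dataset describe the same object.

**The Problem Setup.** In minimum weight set packing (MWSP) we select disjoint groups of observations, called hypotheses, of least total cost. In entity resolution the observations are records, and each pair of records attracts, repels, or is blocked from sharing a hypothesis. CG solves the linear programming (LP) relaxation of MWSP. It alternates between a restricted master problem (RMP) over a pool of hypotheses and a pricing step that enlarges the pool.

**Traditional Approaches.** The RMP is typically degenerate, so a hypothesis with very negative reduced cost may bring no improvement. DOIs (Ben Amor, Desrosiers, and Valério de Carvalho 2006) counter this by shrinking the dual feasible region. The F-DOIs of Lokhande et al. (2020) let the RMP remove observations from a hypothesis at a fixed charge per observation. Their main proposition states that CG still ends at the LP optimum. To our knowledge, the acceleration due to F-DOIs and their successors has been established only by experiment.

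**Guaranteed Progress using Cost Sharing.** A fixed charge per observation pays twice for an attractive pair whose members are removed together. We remove this double counting. The RMP can then make room for a new hypothesis, and its value falls by the amount that the reduced cost predicts, up to the attraction crossing the boundary of that hypothesis.

**Core Contribution.** Let $Z^*$ be the optimal LP disagreement, $W$ the total attraction, and $\Delta$ the largest neighborhood size after blocking.

1. We introduce C-DOIs. They are exact at termination, and in entity resolution they dominate the F-DOIs of Lokhande et al. on every pool (Proposition 1).
2. Our main result is that the RMP has disagreement at most $3Z^*+We^{-t/\Delta}$ after $t$ rounds, for every choice of optimal duals. For costs of order $\rho$ the factor is $\rho+1$ (Proposition 2).
3. In entity resolution, a further $O(\Delta^4\varepsilon^{-2}\log(2/\varepsilon))$ rounds at other pricing points replace $3$ by $1+\varepsilon$ (Proposition 3).
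4. Under the pricing rule of Proposition 2, F-DOIs guarantee no finite factor in polynomially many rounds (Proposition 4). No removal-based DOIs guarantee a factor below $\rho+1$ (Proposition 5).

**Paper Organization.** Section 2 reviews MWSP, CG and DOIs. Section 3 introduces C-DOIs and proves the convergence rate. Section 4 treats entity resolution, Section 5 proves the lower bounds, and Section 6 concludes. The appendix gives an exponential separation for unmodified CG with basic dual solutions.

## 2 Preliminaries

In this section we fix the formulation (Section 2.1), the algorithm (Section 2.2), and the inequalities with which we compare (Section 2.3). We write $u(S)=\sum_{d\in S}u_d$ and use $\mathbf 1_S$ for the indicator vector of $S$. Juxtaposed vectors are multiplied entrywise.

### 2.1 An LP Formulation of MWSP

**Observations and Hypotheses.** Let $\mathcal D$ be the set of observations. The hypotheses form a family $\mathcal G$ of subsets of $\mathcal D$ that contains all singletons and is closed under taking subsets. The neighborhood of $d$ is $\mathcal D_d=\{d':\{d,d'\}\in\mathcal G\}$, which contains $d$. We set $\Delta=\max_d|\mathcal D_d|$.

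**Costs.** By Möbius inversion, every cost function with $\Gamma(\emptyset)=0$ can be written as
$$\Gamma(S)=\sum_{e\subseteq S}(r_e-a_e).$$
Here the *terms* $e$ are nonempty members of $\mathcal G$. The *attraction* $a_e$ and the *repulsion* $r_e$ are nonnegative, and at most one of them is positive. The cost has *order* $\rho\ge2$ if both vanish for $|e|>\rho$.

The master problem and its dual are
$$\zeta^*=\min_{\gamma\ge0}\Big\{\sum_{S\in\mathcal G}\Gamma(S)\gamma_S:\ \sum_S\gamma_S\mathbf 1_S\le\mathbf 1\Big\}
=\max_{\lambda\le0}\big\{\lambda(\mathcal D):\ \lambda(S)\le\Gamma(S)\ \ \forall S\in\mathcal G\big\}.\tag{1}$$

**Disagreement.** We say that $S$ *cuts* $e$ if $e$ meets both $S$ and its complement. Define
$$W=\sum_e a_e,\qquad \lambda^\circ_d=-\sum_{e\ni d}\frac{a_e}{|e|},\qquad V(z)=\sum_e a_e\Big(\max_{d\in e}z_d-\min_{d\in e}z_d\Big).$$
The function $V$ is subadditive and positively homogeneous, and $V(\mathbf 1_S)$ is the attraction cut by $S$. We have
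$$\kappa(S):=\Gamma(S)-\lambda^\circ(S)=\sum_{e\subseteq S}r_e+\sum_{e\text{ cut by }S}a_e\frac{|e\cap S|}{|e|}\ \ge\ \frac{V(\mathbf 1_S)}{\rho}.\tag{2}$$
Thus $\lambda^\circ$ is dual feasible, with value $-W$. We call $Z=\zeta+W$ the *disagreement* of a solution of cost $\zeta$, and set $Z^*=\zeta^*+W\ge0$. For an integer packing, $Z$ is the attraction missed plus the repulsion incurred.

### 2.2 Solving MWSP via Column Generation

The plain RMP is Eq 1 restricted to a pool $\hat{\mathcal G}\subseteq\mathcal G$. The reduced cost of $S$ at a vector $\mu$ is $\Gamma(S)-\mu(S)$.

Following Lokhande et al. (2020, Eq 13), pricing consists of one sub-problem per observation. To *price at* $\mu$ is to find, for each seed $d\in\mathcal D$, a hypothesis of least reduced cost among those containing $d$. That hypothesis is added to the pool if its reduced cost is negative. We assume that the sub-problems are solved exactly.

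The *closure LP* is Eq 1 restricted to all subsets of pool hypotheses, and $\zeta^\downarrow$ denotes its value. We call DOIs *removal-based* if they are implied by the dual constraints of the closure LP.

### 2.3 Dual Optimal Inequalities

**F-DOIs of Lokhande et al. (2020).** Fix $\epsilon_0>0$. For $d\in g\in\hat{\mathcal G}$ one chooses $\Xi_{dg}>0$ such that
$$\sum_{d\in T}\Xi_{dg}\ge\epsilon_0+\Gamma(g\setminus T)-\Gamma(g)\qquad\text{for all nonempty }T\subseteq g.\tag{3}$$
For each $d$, the values $\Xi_{dg}$ divide $[0,\max_g\Xi_{dg}]$ into intervals. The dual RMP writes $\pi_d=-\lambda_d$ as a sum of nonnegative pieces, one per interval and bounded by its length. The constraint of $g$ counts only the pieces below $\Xi_{dg}$. These sum to at most $\min(\pi_d,\Xi_{dg})$, with equality when the lowest intervals are filled first.

Hence the totals $\pi$, which are what pricing uses, range over exactly the feasible set of
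$$\zeta_F=\max\Big\{-\pi(\mathcal D):\ 0\le\pi_d\le\max_g\Xi_{dg},\quad\sum_{d\in g}\min(\pi_d,\Xi_{dg})\ge-\Gamma(g)\ \ \forall g\in\hat{\mathcal G}\Big\}.\tag{4}$$
An empty maximum is read as zero. The proposition of Lokhande et al. states that $\zeta_F=\zeta^*$ at termination.

**Related Approaches.**

*Haghani, Contardo, and Yarkony (2020)* adapt F-DOIs to set cover and add smooth DOIs, which swap one observation for another. Later work gives detour DOIs (Yarkony, Haghani, and Regan 2021) and learned pairwise inequalities (You et al. 2026). We know of no convergence rate for these families.

*Haghani, Yarkony, and Regan (2021)* attack the closure LP by an inner ascent loop, which needs an oracle over the subsets of a column. We solve one LP per round, whose size is polynomial in the size of the pool and the number of nonzero terms.

*Wentges (1997)* and *Pessoa et al. (2018)* price at a convex combination of the RMP dual and a center. We use this smoothing with the fixed center $\lambda^\circ$. Level methods (Lemaréchal, Nemirovskii, and Nesterov 1995) have convergence rates, but they select the dual point by a projection. Proposition 2 accepts any optimal dual.

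Several of our ingredients are classical. Sharing a reward among the members of a term, and rounding by level sets, go back to Rhys (1970) and Lovász (1983). The vector $-\lambda^\circ$ is the Shapley value of the attractive terms (see Deng and Papadimitriou 1994). Inserting a cluster and deleting its members elsewhere is the local search move of Cohen-Addad et al. (2024). Our lower bounds use many nearly orthogonal dual points, as does the classical bad example for Kelley's method (Nesterov 2004, Section 3.3).

## 3 Cost-Sharing Dual Optimal Inequalities

In Section 3.1 we define C-DOIs and prove that they are valid. In Section 3.2 we show that they turn negative reduced cost into progress.

### 3.1 Formulation with C-DOIs

Within each pool hypothesis, the repulsion of a term is shared equally among its members. The LP chooses how the attraction is shared. The dual RMP is
$$\begin{aligned}\zeta_C=\max_{\lambda\le0,\ s\ge0}\quad&\lambda(\mathcal D)\\
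\text{s.t.}\quad&\lambda_d\le\sum_{e:\,d\in e\subseteq g}\Big(\frac{r_e}{|e|}-s^g_{ed}\Big)&&\forall g\in\hat{\mathcal G},\ d\in g,\\
&\sum_{d\in e}s^g_{ed}=a_e&&\forall g\in\hat{\mathcal G},\ e\subseteq g.\end{aligned}\tag{5}$$
Only terms with $a_e>0$ need share variables. By LP duality,
$$\zeta_C=\min\Big\{\sum_{g\in\hat{\mathcal G}}\Phi_g(x^g):\ x^g\ge0\text{ supported on }g,\quad\sum_gx^g\le\mathbf 1\Big\},\tag{6}$$
where
$$\Phi_g(x)=\sum_{e\subseteq g}\Big(\frac{r_e}{|e|}\,x(e)-a_e\min_{d\in e}x_d\Big).$$
Each $\Phi_g$ is subadditive and positively homogeneous, and $\Phi_g(\mathbf 1_g)=\Gamma(g)$. Multiplying the inequalities of Eq 5 by $x_d$ and summing shows that every feasible $\lambda$ satisfies
$$\lambda\cdot x\le\Phi_g(x)\qquad\text{for all }g\in\hat{\mathcal G}\text{ and all }x\ge0\text{ supported on }g.\tag{7}$$

**Proposition 1.** The following hold for every pool.

- **(a)** C-DOIs are removal-based, and $\zeta^*\le\zeta^\downarrow\le\zeta_C$. CG terminates, and at termination $\zeta_C=\zeta^*$.
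- **(b)** If no pool hypothesis contains a repulsive term, then Eq 5 and the dual of the closure LP have the same feasible vectors $\lambda$.
- **(c)** We have $\zeta_C\le\zeta_F$ whenever
$$\Phi_g(\mathbf 1_{g\setminus T})\le\Gamma(g)+\sum_{d\in T}\Xi_{dg}\qquad\forall g\in\hat{\mathcal G},\ T\subseteq g.\tag{8}$$
In case (b), Eq 8 holds for every $\Xi$ satisfying Eq 3.

Section 4.1 verifies Eq 8 for entity resolution with repulsion.

*Proof.* (a) For $x\ge0$ supported on $g$, let $S_u=\{d:x_d>u\}$. Then
$$\int_0^\infty\mathbf 1_{S_u}\,du=x,\qquad\int_0^\infty\Gamma(S_u)\,du=\sum_{e\subseteq g}(r_e-a_e)\min_{d\in e}x_d\le\Phi_g(x).$$
So if $\lambda$ is dual feasible for the closure LP, then $\Phi_g(x)-\lambda\cdot x\ge0$ for all such $x$. The LP minimizing this expression is therefore bounded, and a solution of its dual supplies the shares $s^g$. Hence $\lambda$ is feasible in Eq 5, and $\zeta^*\le\zeta^\downarrow\le\zeta_C$.

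By Eq 7 with $x=\mathbf 1_g$, pool hypotheses have nonnegative reduced cost. Each nonfinal round thus adds a new hypothesis, so CG terminates. The final $\lambda$ is feasible in Eq 1, which gives $\zeta_C\le\zeta^*$.

(b) In this case $\Phi_g(\mathbf 1_S)=\Gamma(S)$ for all $S\subseteq g$. So Eq 7 implies every dual constraint of the closure LP. The converse is part of (a).

(c) Let $\lambda$ be optimal in Eq 5 and put $\pi=-\lambda$. For $g\in\hat{\mathcal G}$ let $T=\{d\in g:\pi_d>\Xi_{dg}\}$. By Eq 7 and Eq 8,
$$\sum_{d\in g}\min(\pi_d,\Xi_{dg})=\pi(g\setminus T)+\sum_{d\in T}\Xi_{dg}\ge-\Gamma(g).$$
Truncating each $\pi_d$ at $\max_g\Xi_{dg}$ gives a feasible point of Eq 4 of value at least $\zeta_C$. The last assertion follows from Eq 3 and the identity used in (b). ∎

### 3.2 Efficient Pricing

We first bound the improvement obtained by adding arbitrary hypotheses to the pool.

**Claim 1.** Let $\lambda$ be any optimal solution of Eq 5. Let $\eta_S\ge0$ be weights on hypotheses such that $z=\sum_S\eta_S\mathbf 1_S\le\mathbf 1$. Once the hypotheses of positive weight have been added, the new RMP value $\zeta_C'$ satisfies
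$$\zeta_C'\le\zeta_C+\sum_S\eta_S\big(\Gamma(S)-\lambda(S)+V(\mathbf 1_S)\big).$$

*Proof.* Let $(x^g)$ be optimal in Eq 6. Replace each $x^g$ by $(\mathbf 1-z)x^g$, and then add $\eta_S\mathbf 1_S$ to the vector belonging to $S$. The total coverage is at most $(\mathbf 1-z)+z=\mathbf 1$, so
$$\zeta_C'\le\sum_g\Phi_g\big((\mathbf 1-z)x^g\big)+\sum_S\eta_S\Gamma(S).\tag{9}$$

For any term $e$ and any $x\ge0$,
$$\min_{d\in e}z_dx_d+\min_{d\in e}(1-z_d)x_d\ge\Big(1-\max_{d\in e}z_d+\min_{d\in e}z_d\Big)\min_{d\in e}x_d.$$
The repulsive part of $\Phi_g$ is linear, and $\sum_{g\supseteq e}\min_{d\in e}x^g_d\le1$. Therefore
$$\sum_g\Phi_g\big((\mathbf 1-z)x^g\big)+\sum_g\Phi_g(zx^g)\le\zeta_C+V(z).\tag{10}$$

By complementary slackness, $\sum_gx^g_d=1$ whenever $\lambda_d\ne0$. So Eq 7 gives
$$\sum_g\Phi_g(zx^g)\ge\sum_d\lambda_dz_d\sum_gx_d^g=\lambda\cdot z=\sum_S\eta_S\lambda(S).$$
Combine this with Eq 9, Eq 10 and $V(z)\le\sum_S\eta_SV(\mathbf 1_S)$. ∎

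By Eq 2, the error $V(\mathbf 1_S)$ can be absorbed by moving the pricing point. Setting
$$\tilde\lambda=\frac{\lambda+\rho\lambda^\circ}{\rho+1},$$
we have
$$\Gamma(S)-\lambda(S)+V(\mathbf 1_S)\le(\rho+1)\big(\Gamma(S)-\tilde\lambda(S)\big).\tag{11}$$
In particular, adding any hypothesis of negative reduced cost at $\tilde\lambda$ strictly improves the RMP. The following algorithm exploits this and needs no change to the pricing solver.

> **Algorithm 1.** Start from any pool and repeat the following round.
> 1. Solve the RMP and take any optimal dual solution $\lambda$.
> 2. Price at $\lambda$ and at $\tilde\lambda$.
> 3. Stop if pricing at $\lambda$ found no hypothesis of negative reduced cost.

**Proposition 2.** Run Algorithm 1 with C-DOIs on an instance of order $\rho$, and let $Z_t$ be the disagreement of the RMP after $t$ rounds. The algorithm terminates with value $\zeta^*$, and in every round
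$$Z_{t+1}-(\rho+1)Z^*\le\Big(1-\frac1\Delta\Big)\big(Z_t-(\rho+1)Z^*\big).$$
Consequently $Z_t\le(\rho+1)Z^*+We^{-t/\Delta}$.

*Proof.* Termination and exactness follow from Proposition 1(a).

Fix a round. Let $S_d$ solve the sub-problem with seed $d$ at $\tilde\lambda$, and put $h_d=\min\{0,\Gamma(S_d)-\tilde\lambda(S_d)\}$. For each seed with $h_d<0$, place weight $1/\Delta$ on $S_d$. An observation $d'$ lies in $S_d$ only if $d\in\mathcal D_{d'}$, so the coverage is at most one. Claim 1 and Eq 11 give
$$Z_{t+1}\le Z_t+\frac{\rho+1}{\Delta}\sum_dh_d.$$

Let $\gamma^*$ be optimal in Eq 1. Assign each nonempty hypothesis to one of its members. Those assigned to $d$ have total $\gamma^*$-weight at most one, and each has reduced cost at least $h_d$. Since $h_d\le0$ and $\tilde\lambda\le0$,
$$\sum_dh_d\le\sum_S\gamma^*_S\big(\Gamma(S)-\tilde\lambda(S)\big)\le\zeta^*-\tilde\lambda(\mathcal D)=Z^*-\frac{Z_t}{\rho+1}.$$
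The last step uses $\lambda(\mathcal D)=Z_t-W$ and $\lambda^\circ(\mathcal D)=-W$. This proves the recursion. The final bound follows from $Z_0\le W$ and $Z^*\ge0$. ∎

If only the single best hypothesis at $\tilde\lambda$ is added, give it weight one. The same proof then applies with $|\mathcal D|$ in place of $\Delta$.

## 4 Application: Entity Resolution

In Section 4.1 we specialize the preceding results. In Section 4.2 we lower the factor to $1+\varepsilon$. In Section 4.3 we give a numerical example.

### 4.1 Cost Function for Entity Resolution

The hypotheses are the sets containing no blocked pair, and all nonzero terms are pairs. In the notation of Lokhande et al. (2020), $r_{ij}-a_{ij}=2\theta_{ij}$. Here $Z$ is the usual disagreement objective of correlation clustering. A hypothesis $g$ contributes $O(|g|^2)$ variables and constraints to Eq 5. Proposition 2 holds with factor $3$ and $\tilde\lambda=(\lambda+2\lambda^\circ)/3$.

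The F-DOIs derived in their Section 4.4 use
$$\Xi_{dg}=\epsilon_0+\max\Big(0,\sum_{j\in g}\big(a_{dj}-\tfrac12r_{dj}\big)\Big).$$
For $T\subseteq g$ we have
$$\Phi_g(\mathbf 1_{g\setminus T})-\Gamma(g)=\sum_{d\in T}\sum_{j\in g}\big(a_{dj}-\tfrac12r_{dj}\big)-\sum_{\{i,j\}\subseteq T}a_{ij}.$$
Thus Eq 8 holds, and $\zeta_C\le\zeta_F$ on every pool. The last sum is the attraction that F-DOIs count twice.

### 4.2 Pricing

The factor $3$ arises because Claim 1 charges each new hypothesis for its own boundary. Boundaries cancel when the new hypotheses cover both members of a pair equally. We steer pricing toward such cancellation by online gradient descent (Zinkevich 2003).

Given an optimal solution $(x^g)$ of Eq 6 with disagreement $Z$, define
$$y_{ij}=\sum_{g\supseteq\{i,j\}}\min(x^g_i,x^g_j),\qquad c_d=\frac12\sum_ja_{dj}(1-y_{dj})+\frac12\sum_{g\ni d}\sum_{j\in g}r_{dj}x^g_d.$$
Then $0\le y_{ij}\le1$, $c\ge0$ and $c(\mathcal D)=Z$.

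A *phase* with parameter $\sigma\in(0,1]$ computes $c$ once. It keeps a number $f_{ij}\in[-a_{ij}/2,a_{ij}/2]$ for each attractive pair $i<j$, initially zero. It then performs the following round $\tau=\lceil\Delta^3/\sigma^2\rceil$ times.

1. Set $p=c+\sum_{i<j}f_{ij}(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$ and price at $\lambda^\circ+p/(1+\sigma)$. This vector may have positive entries.
2. For each seed that yields a negative reduced cost, place weight $1/\Delta$ on its hypothesis. Let $\eta$ be these weights and $z\le\mathbf 1$ their coverage.
3. Replace $f_{ij}$ by the point of its interval nearest to $f_{ij}-\sigma a_{ij}(z_i-z_j)$.

**Proposition 3.** Let $0<\varepsilon\le1$. Run $t$ rounds of Algorithm 1, followed by $\lceil\frac43\Delta\ln(9/\varepsilon)\rceil$ phases with $\sigma=\varepsilon/3$. The RMP with C-DOIs then has disagreement at most $(1+\varepsilon)Z^*+We^{-t/\Delta}$.

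*Proof.* Consider a phase that starts at disagreement $Z$ and ends at $Z'$. Write $\kappa(\eta)=\sum_S\eta_S\kappa(S)$. A bar denotes an average over the rounds of the phase.

*Inserting the average.* For $x\ge0$,
$$\min\big((1-\bar z_i)x_i,(1-\bar z_j)x_j\big)\ge\Big(1-\frac{\bar z_i+\bar z_j}2-\frac{|\bar z_i-\bar z_j|}2\Big)\min(x_i,x_j).$$
Hence $\sum_g\Phi_g((\mathbf 1-\bar z)x^g)\le\zeta_C-(c+\lambda^\circ)\cdot\bar z+\frac12V(\bar z)$. Applying Eq 9 to $\bar\eta$ gives
$$Z'\le Z+\kappa(\bar\eta)-c\cdot\bar z+\tfrac12V(\bar z).\tag{12}$$

*Gain in each round.* Pricing maximizes $p(S)-(1+\sigma)\kappa(S)$ for each seed. Singletons cost zero, so Eq 1 has an optimal solution $\gamma^*$ that covers every observation exactly once. It satisfies $\kappa(\gamma^*)=Z^*$ and $\sum_S\gamma^*_Sp(S)=p(\mathcal D)=Z$. Assigning its hypotheses to seeds as in Proposition 2 gives
$$p\cdot z-(1+\sigma)\kappa(\eta)\ge\frac{Z-(1+\sigma)Z^*}{\Delta}.\tag{13}$$

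*Cancellation.* Fix a pair $i<j$ of attraction $a>0$. Let $f^\ell$ and $u^\ell$ be the values of $f_{ij}$ and $z_i-z_j$ in round $\ell$. For every $f\in[-a/2,a/2]$,
$$(f^{\ell+1}-f)^2\le(f^\ell-f)^2-2\sigma au^\ell(f^\ell-f)+\sigma^2a^2(u^\ell)^2.$$
Sum over $\ell$, take the endpoint $f$ that minimizes $f\bar u$, and use $|u^\ell|\le1$. This yields
$$\frac1\tau\sum_\ell f^\ell u^\ell\le-\frac a2|\bar u|+\frac a{8\sigma\tau}+\frac{\sigma a}{2\tau}\sum_\ell|u^\ell|.$$
If no hypothesis selected in the phase cuts the pair, then every $u^\ell$ is zero and the middle term can be dropped. Let $W'$ be the total attraction of the other pairs. We sum over all pairs and use $V(z)\le2\kappa(\eta)$, which follows from Eq 2:
$$\overline{p\cdot z}\le c\cdot\bar z-\tfrac12V(\bar z)+\frac{W'}{8\sigma\tau}+\sigma\kappa(\bar\eta).\tag{14}$$

*Only light pairs are cut.* Consider the first round in which a selected hypothesis $S$ cuts a given pair $\{i,j\}$, say with $i\in S$. That pair contributes zero to $p(S)-c(S)$. Every other cut pair contributes at most half its attraction, and uncut pairs contribute zero. Since $p(S)>\kappa(S)\ge\frac12V(\mathbf 1_S)$, we obtain
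$$a_{ij}<2c(S)\le2c(\mathcal D_i).$$
Each observation lies in at most $\Delta$ pairs and at most $\Delta$ neighborhoods. So $W'\le2\Delta^2Z$, and $W'/(8\sigma\tau)\le\sigma Z/(4\Delta)$.

*Conclusion.* Together, Eq 12, Eq 13 and Eq 14 give
$$Z'\le Z-\frac{(1-\sigma/4)Z-(1+\sigma)Z^*}{\Delta}.$$
We have $1+\sigma\le(1-\sigma/4)(1+2\sigma)$. So a phase multiplies the positive part of $Z-(1+2\sigma)Z^*$ by at most $1-3/(4\Delta)$, and all phases together multiply it by at most $\varepsilon/9$. By Proposition 2 it starts at no more than $3Z^*+We^{-t/\Delta}$. Since $2\sigma+\varepsilon/3=\varepsilon$, the bound follows. ∎

### 4.3 Numerical Example

Let the pool consist of $g_i=\{d_1,d_2,u_i,v_i\}$ for $i=1,\dots,m$. Pairs inside some $g_i$ have attraction one, and all other pairs are blocked. The plain RMP has value $-6$.

Eq 3 forces $\Xi_{dg}>3$. So the vector with $\pi_{d_1}=\pi_{d_2}=3$ and zeros elsewhere is feasible in Eq 4, and $\zeta_F=-6$ as well.

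With C-DOIs the RMP selects $g_1$ and the pairs $\{u_i,v_i\}$ for $i\ge2$, at cost $-(m+5)$. This equals $\zeta^*$, as certified by $\lambda_{d_1}=\lambda_{d_2}=-5/2$ and $\lambda_d=-1/2$ elsewhere.

## 5 Lower Bounds

In this section we show that Proposition 2 fails for F-DOIs (Section 5.1) and that its factor is optimal (Section 5.2).

**The Setting.** In each round we allow pricing at any number of points
$$\lambda^\circ+(\lambda-\lambda^\circ)/\beta,\qquad\beta\ge1.$$
Algorithm 1 uses $\beta=1$ and $\beta=\rho+1$. Put $q=\lambda-\lambda^\circ$. Then $\beta$ times the reduced cost at such a point is
$$H_\beta(S)=\beta\kappa(S)-q(S)=\Gamma(S)-\lambda(S)+(\beta-1)\kappa(S).$$
In particular $H_\beta\ge H_1$. Proposition 2 holds for every initial pool and every choice of optimal duals, so the constructions below specify both.

### 5.1 F-DOIs Can Stall Above Every Factor

**Proposition 4.** Fix $B\ge1$. There are arbitrarily large entity resolution instances with $Z^*=0$, and initial pools of two hypotheses, with the following property. For any $\Xi$ satisfying Eq 3 and any pricing points with $\beta\le B$, some sequence of optimal duals keeps the F-DOI RMP at disagreement $1$ for $2^{\Omega(|\mathcal D|/B^2)}$ rounds. With C-DOIs, Algorithm 1 stops in its first round.

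*Proof.* *The instance.* Let $m$ be even and large. There are *twins* $\{u_i,v_i\}$ for $i=0,1,\dots,m$, each with attraction $M$, and one more observation $w$. The pair $\{w,u_0\}$ and the pairs $\{u_i,u_j\}$ with $1\le i<j\le m$ have attraction one. The observation $w$ is blocked from twins $1,\dots,m$. All other weights are zero.

For $U\subseteq[m]$, let $K_U$ be the union of the twins indexed by $U$. Let $X=\{u_0,v_0\}$. The packing $\{K_{[m]},X\cup\{w\}\}$ shows that $Z^*=0$.

The initial pool consists of $K_{[m]}\cup X$ and $X\cup\{w\}$. Every hypothesis is contained in one of these two, so Proposition 1(b) proves the assertion about C-DOIs. Selecting the first of them alone gives disagreement $1$.

*The duals.* We need vectors $s^t\in\{\pm1\}^m$, each summing to zero, with pairwise inner products at most $m/(8B)$. Choose them greedily among the vectors whose second half is the negative of the first. By Hoeffding's inequality, each choice excludes at most a fraction $\exp(-m/(256B^2))$ of these. So we obtain at least $\exp(m/(256B^2))$ vectors.

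In round $t$ use $\lambda=\lambda^\circ+q$, where
$$q_{u_i}=q_{v_i}=\tfrac12\big(Bm\,s^t_i+\tfrac1m\big)\quad(i\ge1),\qquad q_{u_0}=-\tfrac12,\qquad q_{v_0}=0,\qquad q_w=\tfrac12.$$
Then $q(\mathcal D)=1$ and $\lambda_w=0$. Every other entry of $\lambda$ is $-M/2$ plus a quantity independent of $M$. Take $M$ so large that $-(M-1)\le\lambda_d\le0$ for all $d$, and $M>2\sum_d|q_d|$.

*What pricing returns.* A hypothesis that cuts a twin has $H_\beta>0$. The remaining hypotheses containing $w$ are $\{w\}$ and $X\cup\{w\}$, and both have $H_\beta\ge0$. For the others,
$$H_\beta(K_U)=\frac\beta2|U|(m-|U|)-Bm\,s^t(U)-\frac{|U|}m,\qquad H_\beta(K_U\cup X)=H_\beta(K_U)+\frac{\beta+1}2.$$
Adding or deleting one index changes the first term by at most $Bm/2<Bm-1/m$. Hence every hypothesis added in round $t$ is $K_U$ or $K_U\cup X$, where $U$ consists of $\{i:s^t_i=1\}$ and at most one further index forced by the seed.

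*Optimality of the duals.* For such a set $U$ and a later round $t'$,
$$s^{t'}(U)\le\tfrac12\,s^t\cdot s^{t'}+1\le\frac m{16B}+1.$$
So in round $t'$, for large $m$,
$$H_1(K_U\cup X)\ge H_1(K_U)\ge\frac{m^2}8-\frac12-\frac{m^2}{16}-Bm-1\ge0.$$
Both initial hypotheses have $H_1=0$. Thus each $\lambda$ is feasible for the plain dual RMP of its round.

No pool hypothesis cuts a twin, so Eq 3 gives $\Xi_{dg}\ge M\ge-\lambda_d$ for $d\in g\setminus\{w\}$. Therefore $\pi=-\lambda$ is also feasible in Eq 4. Its value $1-W$ equals the cost of a packing in the pool, so it is optimal. ∎

**Swaps do not help.** The packing form of the smooth DOIs is $\lambda_{d'}-\lambda_d\le\omega_{dd'}$. Here $\omega_{dd'}\ge0$ bounds the increase in cost from replacing $d$ by $d'$ in a hypothesis that contains $d$ but not $d'$. The duals above satisfy these inequalities:

- If $d=w$, the left side is nonpositive.
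- If $d'$ lies outside the twin of $d$, then $\omega_{dd'}\ge M-1$.
- For $i\ge1$ we have $0\le\lambda_{v_i}-\lambda_{u_i}=(m-1)/2\le\omega_{u_iv_i}$.
- For the remaining twin, $0\le\lambda_{v_0}-\lambda_{u_0}=1\le\omega_{u_0v_0}$.

So Proposition 4 still holds when smooth DOIs are added to F-DOIs.

### 5.2 The Factor $\rho+1$ Is Optimal

**Proposition 5.** Fix $\rho\ge2$ and $B'<\rho+1$. There are arbitrarily large MWSP instances of order $\rho$, with initial pools, that have the following property. For any removal-based DOIs and any pricing points with $\beta\ge1$, some sequence of optimal duals keeps the disagreement above $B'Z^*$ for $2^{\Omega(|\mathcal D|)}$ rounds. This holds even if the RMP is the closure LP.

*Proof.* Choose $\delta\in(0,1/2)$ so that $B=1+\rho(1-2\delta)$ satisfies $B/(1+\delta)>B'$. Let $Q=\lceil4^{1/\delta}\rceil$, let $k$ be large, and put $n=Qk$.

At most $2^kQ^{(1-\delta)k}$ words of $[Q]^k$ agree with a given word in more than $\delta k$ positions. A greedy choice therefore gives $2^k$ words with pairwise agreement at most $\delta k$. Viewing a word as a set of position–symbol pairs, we obtain $k$-element sets $O_1,\dots,O_{2^k}\subseteq[n]$ whose pairwise intersections have size at most $\delta k$.

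*The instance.* The first part has observations $h$ and $w$, and disjoint *petals* $P_1,\dots,P_n$ of size $\rho-1$. Each term $\{h\}\cup P_i$ has attraction one, and $\{h,w\}$ has attraction $I=(1-\delta)k$. Put
$$X=\{h\}\cup\bigcup_iP_i,\qquad S_t=\{h,w\}\cup\bigcup_{i\notin O_t}P_i.$$
The second part is a cycle on $2m$ further observations, where $m=\lceil k/\delta\rceil$. Its edges are alternately *light*, with attraction one, and *heavy*, with attraction $B$. There are no other terms.

The hypotheses are the subsets of $X$, of the cycle edges, and of the sets $S_t\cup\{d\}$ with $d$ on the cycle. Note that $|\mathcal D|=O(k)$.

The initial pool consists of $X$ and the light edges. These form a packing of cost $-n-m$ and disagreement $I+Bm$. Using the heavy edges instead shows that $Z^*\le I+m\le(1+\delta)m$. So it suffices to keep the RMP at its initial value for $2^k$ rounds.

*The duals.* In round $t$ let $\lambda$ equal $-\frac12$ on the cycle and $-(n-k)$ at $h$. Let it equal $-1$ at one observation of each petal indexed by $O_t$, and zero elsewhere. Then $\lambda(\mathcal D)=-n-m$.

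Subsets of light edges have nonnegative reduced cost. So do subsets of $X$, because each petal indexed by $O_t$ pays for its own term and $h$ pays for the other $n-k$ terms.

Now consider a subset of $S_u\cup\{d\}$ with $u\ne t$. If it omits $h$, its cost is zero. Otherwise, the attraction it collects beyond the terms indexed by $O_t$ is at most
$$I+n-|O_u\cup O_t|\le n-k,$$
and $h$ pays for this. So only the heavy edges and subsets of the sets $S_t\cup\{d\}$ can have $H_1<0$. Since $H_\beta\ge H_1$, only these can be added in round $t$.

*Heavy edges are never added.* A heavy edge has $H_\beta=\beta-B$, which is negative only if $\beta<B$. For such $\beta$ and either endpoint $d$,
$$H_\beta(S_t\cup\{d\})=-I+\frac12+(\beta-1)\Big(\frac k\rho+\frac{1+B}2\Big)\le-\delta k+\frac{B^2}2<1-B\le\beta-B$$
when $k$ is large. Thus the heavy edge does not solve the sub-problem of either endpoint.

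By induction, every hypothesis added before round $t$ is a subset of some $S_u\cup\{d\}$ with $u<t$. Hence the dual of round $t$ is feasible for the closure LP and satisfies all removal-based DOIs. Its value equals the cost of the initial packing, so it is optimal and the RMP value is unchanged. ∎

## 6 Conclusions

We have introduced C-DOIs, which retain the exactness of F-DOIs and add a convergence rate that holds for arbitrary optimal duals. Under smoothing toward $\lambda^\circ$, their factor $\rho+1$ is the best possible among removal-based DOIs, while F-DOIs guarantee no finite factor in polynomially many rounds. In entity resolution, other pricing points give $1+\varepsilon$ at a rate independent of the number of records.

These results count rounds of exact pricing, and we report no experiments. The RMP grows with the pool, so running times remain to be measured. The lower bounds concern the worst choice among optimal duals. The family of hypotheses in Proposition 5 is not defined by blocked pairs alone, and we leave open whether the factor $3$ is sharp in that special case.

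## 7 Appendix

In this section we separate the two families of DOIs under the original algorithm of Lokhande et al. (2020). That algorithm starts from the empty pool, uses no smoothing, and adds one hypothesis of least reduced cost per iteration. We also require every dual solution to be basic.

**Claim 2.** Let $|\mathcal D|=n\ge3$, and let every pair have attraction one. With C-DOIs the algorithm always stops in its second iteration. With F-DOIs, for any $\Xi$ satisfying Eq 3, some sequence of basic optimal duals makes it take at least $2^n-n-1$ iterations.

*Proof.* Here $\Gamma(S)=-\binom{|S|}2$, and the first iteration adds $\mathcal D$. Proposition 1(b) proves the first assertion. With F-DOIs the RMP value is $-\binom n2$ from then on.

Suppose that some $S$ of size $k$, with $2\le k<n$, is missing from the pool. Let $\pi$ equal $(k-1)/2$ on $S$ and $(n+k-1)/2$ elsewhere. A set $S'$ with $i$ members inside $S$ and $j$ outside satisfies
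$$\pi(S')-\binom{i+j}2=\tfrac12\big(i(k-i)+j(n-k-j)+2j(k-i)\big)\ge0.$$
Equality holds only for $S'\in\{\emptyset,S,\mathcal D\}$.

The constraint of $g$ in Eq 4 is equivalent to the linear inequalities
$$\pi(g\setminus T)+\sum_{d\in T}\Xi_{dg}\ge\binom{|g|}2\qquad\forall\,T\subseteq g.$$
Those with $T\ne\emptyset$ hold strictly by Eq 3. Those with $T=\emptyset$ hold strictly unless $g=\mathcal D$. Also $0<\pi_d\le n-1<\Xi_{d\mathcal D}$.

We may therefore move a small amount of $\pi$ from a member of $S$ to a nonmember and remain optimal. So the minimum of $\pi(S)$ over the optimal face of the dual RMP is less than $\binom k2$. That face is bounded, so the minimum is attained at a basic solution. At this solution $S$ has negative reduced cost, and the algorithm continues.

The run can thus be prolonged until all $2^n-n-1$ hypotheses of size at least two are in the pool. ∎
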